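# Power Control Reveals Local Losses in Analog Federated ADMM: A Sharp Coherence-Time Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog federated ADMM (A-FADMM) hides each worker's update in a sum perturbed by fading gains that the parameter server (PS) does not know. Its power control, however, has every worker report one scalar per round, outside this sum. We determine when these reports reveal the worker's loss function. Let the channel stay constant for $T\ge3$ rounds at a time, and let its gains have $r$ real degrees of freedom. If $T>r$, finitely many reports almost surely determine the loss, the gains, and the local model trajectory after an initial segment. If $T\le r$, no finite number of reports determines the loss. This threshold holds for a passive observer, any number of workers and any positive level of receiver noise. It covers least squares, logistic regression, and smooth neural networks with weight decay. We also give a closed-form active attack that works on both sides of the threshold. It reads one gradient coordinate of every worker per coherence block, tolerates quantized reports, and leaves the workers' local subproblems unchanged.

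## I. Introduction

Over-the-air aggregation saves bandwidth in federated learning (FL), and it is also regarded as a source of privacy, since the PS receives only a superposition of updates [1], [2]. In A-FADMM, due to Elgabli, Park, Ben Issaid and Bennis [1], each update is further masked by a private dual variable and a private channel. Following [3], those authors call a mechanism private if its input cannot be uniquely recovered from its output. They argue that an observer of the global models always has more unknowns than equations.

Analog transmission also needs power control. In [1, Sec. II-F], each worker tells the PS the factor that would scale its signal to the power budget. These reports are not among the equations counted in the privacy analysis. Each report is a single number, computed from a hidden state and from unknown gains that are redrawn in every block. *Does fading keep the worker's data hidden from someone who reads these numbers?*

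Known attacks use other information. Driouich et al. [4] recover a least-squares client's optimal model in $\mathbb R^d$ from $d+1$ complete individual updates. Lam et al. [5] disaggregate sums by using participation counts as a side channel, which requires varying participation. Active servers can send different models to different clients [6] or plant malicious weights [7]. In analysis, a smooth convex function that is bounded below is determined, up to a constant, by the norm of its gradient at *every* point [8]. The passage from all measurements to finitely many generic ones is due to Sontag [9] and, in a more general form, Amir et al. [10], and we use their dimension-counting idea. None of these results lets an unknown metric change along with the measurements, which is what fading does. Our contributions are as follows.

- For a passive observer, we prove that privacy is lost exactly when the coherence time $T$ exceeds the number $r$ of degrees of freedom of the gains. For a loss with $q$ unknown parameters, $q+d+1$ blocks suffice. When $T=r+1$, at least $q$ are necessary. Convexity is not required.
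- For a static channel and convex losses such as least squares and logistic regression, we show that $3(q+2d)+4$ reports suffice. This is optimal up to a constant factor.
- For an active PS, we construct a perturbation of the broadcast that cancels in every local subproblem but not in the reports. It yields individual gradients by a three-term formula with an explicit error bound.

Section II describes the reports and formulates the problem. Sections III and IV treat passive and active observers. Section V gives examples, Section VI concludes, and the longer proofs are in Section VII.

## II. Power Reports in Analog Federated ADMM

We follow Algorithm 1 of [1] with a noisy analog uplink and an error-free downlink, the configuration used in its experiments. We fix one worker, with loss $f:\mathbb R^d\to\mathbb R$, and omit its index.

### A. Time-Varying Channel

The channel coefficients $h_1,\dots,h_d$ are constant over blocks of $T$ rounds and change between blocks. With penalty $\rho>0$, the *gain matrix* of a block is $W=\rho\,\mathrm{diag}(|h_i|^2)=\mathrm{diag}(w_i)$. It lies in the set $\mathcal W_+$ of positive definite elements of a known $r$-dimensional space $\mathcal W$ of diagonal matrices.

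Independent subcarriers, one per coordinate, give $r=d$, and flat fading gives $r=1$. A channel with $L$ consecutive taps, used on at least $2L-1$ subcarriers, gives $r=2L-1$, because its gains sample a real trigonometric polynomial of degree $L-1$.

### B. Primal, Dual, and Global Updates

In round $t$ of a block, let $x_t$ be the latest global model, $\theta_t$ the local model, and $g_t=\nabla f(\theta_t)$. Let $\mu_t$ be the real vector with entries $\lambda_i^*h_i$, where $\lambda$ is the dual variable of [1]. The updates are

$$g_t+\mu_t+W(\theta_t-x_t)=0,\qquad \mu_{t+1}=\mu_t+W(\theta_t-x_{t+1}).\tag{1}$$

For $t\ge2$, the worker solves the first equation for $\theta_t$, choosing any solution if there are several. For $t=1$ the channel has just changed, so the worker keeps its last local model and solves for $\mu_1$ instead. With $y_t=\theta_t+W^{-1}\mu_t$, (1) becomes

$$y_t=x_t-W^{-1}g_t\quad(t\ge1),\qquad y_t=y_{t-1}+\theta_t-x_t\quad(t\ge2).\tag{2}$$

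Before power scaling, the signal for coordinate $i$ is $h_i^*y_{t,i}$. The next global model is $(\sum_nW_n)^{-1}\sum_nW_ny_{n,t}$ plus Gaussian noise, where $n$ indexes the workers.

### C. Power Control

The worker reports the factor $\alpha_t$ that scales its signal to the known budget $P$. This is equivalent to reporting

$$p_t=\rho P/\alpha_t^2=y_t^\top Wy_t.\tag{3}$$

### D. Problem Formulation

The *transcript* consists of the pairs $(x_t,p_t)$ over $B$ blocks. Losses that differ by a constant are regarded as equal.

**Assumption 1.** Given the worker's initial model, its $B$ gain matrices and the $BT$ global models have a joint Lebesgue density.

This holds when each gain matrix has a density on $\mathcal W$ given the past, as in Rayleigh fading, the first global model is drawn from a density, and the receiver noise is nonzero. Nothing is required of the other workers.

**Assumption 2.** The loss $f=f_\psi$ belongs to a known family indexed by an open set $\Psi\subset\mathbb R^q$. The map $(\psi,\theta)\mapsto f_\psi(\theta)$ is real analytic and definable in the real exponential field. The true loss is convex, or its Hessian is nonsingular at some point.

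Functions built from finitely many arithmetic operations, exponentials and logarithms are definable. The parameter $\psi$ may be the local dataset itself.

**Definition 1.** An *explanation* of a transcript is a parameter $\psi'\in\Psi$, together with gains in $\mathcal W_+$ and local models, that satisfies (2) and (3) for $f_{\psi'}$ and carries the local model over between blocks. The transcript *determines* a quantity if all explanations agree on it.

The aggregation step imposes no further equation, since the unobserved noise can account for any global model. A determined quantity is not private in the sense of [1], [3].

## III. Privacy Analysis

Fix a loss $f$ and the gradient $g=g_1$ with which the worker enters a block. We describe the block by its *run*

$$\zeta=(W,x_1,\theta_2,\dots,\theta_T)\in Z=\mathcal W_+\times\mathbb R^{Td},\qquad \nu=\dim Z=r+Td.$$

By (2), the remaining quantities are $y_1=x_1-W^{-1}g$ and, for $t\ge2$,

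$$x_t=\tfrac12(y_{t-1}+\theta_t+W^{-1}g_t),\qquad y_t=\tfrac12(y_{t-1}+\theta_t-W^{-1}g_t).\tag{4}$$

Hence the observation map $O_{f,g}:\zeta\mapsto(x_t,p_t)_{t\le T}$ is single-valued and analytic, even when $f$ is not convex.

Write $H=\nabla^2f$ and $H_t=H(\theta_t)$. Suppose that the matrices $W\pm H_t$ are nonsingular for $2\le t\le T$. The triangular system (4) then shows that $(W,x_1,\dots,x_T)$ are local coordinates on $Z$, in which round $t$ depends only on $W,x_1,\dots,x_t$. We call $\zeta$ *regular* if, in addition, the derivatives of the first $\min(T,r)$ reports with respect to $W\in\mathcal W$ are linearly independent.

**Lemma 1.** *For every analytic $f$ and every $g$, the regular runs form an open set of full measure in $Z$.*

The proof is in Appendix A. When $T>r$, the observations compatible with $(f,g)$ thus form a set of dimension $\nu$ in a space of larger dimension. Our main lemma says that two such sets meet only in lower dimension.

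**Lemma 2.** *Let $T\ge3$ and $T>r$. Let $f$ satisfy Assumption 2, let $f'$ be any member of the family, and let $g,g'\in\mathbb R^d$. Then*

$$J=\{(\zeta,\zeta'):\ \zeta\text{ is regular for }(f,g),\ \ O_{f,g}(\zeta)=O_{f',g'}(\zeta'),\ \ (\nabla f',g',\zeta')\ne(\nabla f,g,\zeta)\}$$

*has dimension less than $\nu$.*

The proof is in Appendix B. The difficulty is that a false explanation may choose its gains after seeing the whole block. We use the last report to show that the true and false gains can be held fixed together while $x_1$ moves. The first report then forces them to be equal. This leads to the main result.

**Theorem 1.** *Let $T\ge3$, and let Assumptions 1 and 2 hold.*

1. *If $T>r$ and $B\ge q+d+1$, then almost surely the transcript determines $f$. It also determines the gains, and all local models and gradients computed, in every block after the first $d$.*
2. *If $T\le r$, then for every $B$, almost surely every $\psi'$ in some neighborhood of $\psi$ belongs to an explanation.*
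3. *Suppose that $T>r$, that $B(T-r)<q$, and that $\psi\mapsto\nabla f_\psi$ is finite-to-one. For each initial model and almost every $\psi$, almost surely the transcript does not determine $f$.*

The proof is in Appendix C. The PS of [1] also learns the aggregate gain $\sum_nW_n$ from pilots. Part 1 does not need it. Parts 2 and 3 concern an observer who lacks this quantity or sees it only in Gaussian noise.

Theorem 1 uses many blocks, so a static channel needs a separate argument.

**Theorem 2.** *Let $B=1$ and $r=d$, and let Assumptions 1 and 2 hold. Suppose that all members of the family are convex and that $\nabla f(\theta)=A\theta+o(\|\theta\|)$ at infinity for some matrix $A$. If $T\ge3(q+2d)+4$, then almost surely the transcript determines $f$ and $W$.*

The proof, in Appendix D, uses the fact that a zero report forces $y_t=0$ in every explanation. For finite-to-one families, Theorem 1 shows that $q+d$ rounds are necessary.

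Once the loss is known, the samples themselves may follow.

**Corollary 1.** *Consider logistic regression on a known number $m$ of samples, $f(\theta)=\sum_{j=1}^m\log(1+e^{-a_j^\top\theta})$, where $a_j$ is the $j$-th feature vector times its label $\pm1$. Suppose that the $a_j$ are pairwise nonparallel and that no nonempty subset of them sums to zero. In the setting of Theorem 1(1) or Theorem 2, with $q=md$, the transcript almost surely determines the set $\{a_1,\dots,a_m\}$.*

*Proof.* The function $e^f$ extends to an entire function on $\mathbb C^d$. Its zeros are the hyperplanes $a_j^\top\theta\in\mathrm i\pi(2\mathbb Z+1)$. Any $m$ vectors with the same loss are therefore the vectors $\pm a_j$. Reversing the signs on a nonempty set $S$ adds the nonconstant function $\sum_{j\in S}a_j^\top\theta$ to $f$, so no sign is reversed. ∎

If one feature is the constant $1$, then $a_j$ gives both the label and the features.

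## IV. Active Probing

The protection in Theorem 1(2) relies on generic global models, and the PS can choose them otherwise. In round $t\ge2$, the worker's subproblem is

$$\min_\theta\ f(\theta)+\tfrac12(\theta-v_t)^\top W(\theta-v_t),\qquad v_t=2x_t-y_{t-1}.$$

A perturbation that halves in every round cancels in $v_t$. Inputs of this kind are known in control theory as zero-dynamics attacks [11].

In this section the loss and the gains are arbitrary. The local solver may be inexact, provided that it depends on the broadcasts only through $v_t$. We use only (3), the identity $y_1=x_1-W^{-1}g_1$, and the second identity in (2). These remain valid for such solvers.

**Theorem 3.** *Let $T\ge3$ and $s>0$, and let $e_i$ be a coordinate vector. Suppose that throughout one block the PS broadcasts $x_t+2^{1-t}se_i$ in place of $x_t$. Then every worker computes the same local models as it would for the broadcasts $x_t$.*

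*Let $\hat p_1,\hat p_2,\hat p_3$ be a worker's first three reports, each known within $\varepsilon$, and put*

$$\hat w_i=\frac{8(\hat p_1-3\hat p_2+2\hat p_3)}{3s^2},\qquad \hat g_i=\hat w_i\,x_{1,i}+\frac{\hat p_1-5\hat p_2+4\hat p_3}{s}.\tag{5}$$

*With $\gamma=\max_{t=2,3}\|\theta_t-x_t\|$ and $M=\max_{t\le3}\|Wy_t\|$ taken from the unperturbed block,*

$$|\hat g_i-g_{1,i}|\le\Big(\frac{10}{s}+\frac{16|x_{1,i}|}{s^2}\Big)\big(\varepsilon+(4M+sw_i)\gamma\big).\tag{6}$$

*Proof.* We show by induction that $y_t$ is shifted by $2^{1-t}se_i$. This is clear for $t=1$. If it holds for $t-1$, then $v_t$, and hence $\theta_t$, is unchanged, and (2) gives the claim for $t$. The perturbed reports are therefore

$$p_t+2^{2-t}sw_iy_{t,i}+4^{1-t}s^2w_i.$$

For $t=2,3$ we have $\|y_t-y_{t-1}\|\le\gamma$, and so

$$|p_t-p_{t-1}|=|(y_t-y_{t-1})^\top W(y_t+y_{t-1})|\le2M\gamma.$$

Consequently $(\hat p_1,\hat p_2,\hat p_3)$ equals

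$$p_1\,(1,1,1)+sw_iy_{1,i}\,(2,1,\tfrac12)+s^2w_i\,(1,\tfrac14,\tfrac1{16})$$

up to an error of at most $\varepsilon+(4M+sw_i)\gamma$ in each entry. On the displayed vector, (5) returns $\hat w_i=w_i$ and $\hat g_i=w_i(x_{1,i}-y_{1,i})=g_{1,i}$. Summing the absolute values of the coefficients in (5) gives (6). ∎

The weighted average received by the PS is shifted by the known vector $2^{1-t}se_i$, which the PS can subtract. On a noise-free uplink, training is thus reproduced exactly. On a noisy uplink, the probe affects training only through the common power scaling.

The quantity $\gamma$ is a consensus residual and vanishes at convergence. At that point, $d$ probed blocks give every worker's gradient with an error proportional to $\varepsilon$, whatever the number of workers.

## V. Examples

The figures below are obtained by substitution in the theorems.

### A. Linear Regression

For $f(\theta)=\frac12\theta^\top A\theta-b^\top\theta$ with $A\succ0$, we have $q=d(d+3)/2$. The regression setting of [1] has $d=r=6$ and $T=10$, so it lies on the revealing side of the threshold. With power control enabled, 34 blocks (340 rounds) determine $(A,b)$ for each of its 100 workers. Over a static channel, 121 rounds suffice and 33 are necessary.

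### B. Neural Networks

Consider a network with tanh or softplus activations and weight decay, under the squared or cross-entropy loss. Its Hessian at the origin is nonsingular for all but at most $d$ values of the decay coefficient, so Theorem 1 applies when (1) is solved exactly. For $T=10$, a Rayleigh channel with at most five taps is on the revealing side, however large the network is.

The image classification setting of [1], with ReLU activations and inexact updates, is outside Theorem 1. Theorem 3 applies to it when the local optimizer is started from the previous local model.

### C. A Probed Block

Let $d=1$, $w=2$, $x_t=\theta_t=1$, $g=3$ and $s=4$. The three reports are $24.5$, $4.5$ and $0.5$, and (5) returns $\hat w=2$ and $\hat g=3$.

## VI. Conclusion

Fading supplies $r$ fresh secret numbers per block, while power control publishes $T$ numbers. We proved that the loss is determined as soon as $T>r$, and that an active PS can read gradients for any $r$. Three issues remain.

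- **Computation and precision:** Theorems 1 and 2 are uniqueness statements for exact reports, matching the privacy definition of [1]. Unlike Theorem 3, they give no efficient algorithm or error bound. Likewise, Theorem 1(2) does not exclude statistical estimation.
- **Other views:** We have not found the threshold for a PS that knows the aggregate gain exactly, or for one that learns only the smallest scaling factor.
- **Countermeasures:** A data-independent scaling factor with local clipping would remove the reports. Its effect on convergence needs a separate analysis.

## VII. Appendices

The real exponential field is o-minimal [12]. We use the following facts from [13, Chs. 4, 6, 7].

- **(F1)** Sets described by first-order formulas in definable functions and their derivatives are definable. A definable subset of $\mathbb R^k$ has interior points if its dimension is $k$, and is null otherwise. A discrete definable set is finite.
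- **(F2)** A definable map $\phi$ does not increase dimension. The set $Y_j$ of points whose fiber has dimension $j$ is definable, and $\dim\phi^{-1}(Y_j)=\dim Y_j+j$.
- **(F3)** If the projection of a definable relation to one factor has interior points, then the relation contains the graph of a $C^1$ map on an open subset of that factor.

### A. Proof of Lemma 1

Differentiating (2) and (3) along a tangent vector with $\delta W=D$ gives

$$\delta y_1=\delta x_1+W^{-1}DW^{-1}g,\tag{7}$$

$$(W+H_t)\,\delta y_t=(W-H_t)\,\delta x_t+H_t\,\delta y_{t-1}+DW^{-1}g_t\quad(t\ge2),\tag{8}$$

$$\delta p_t=y_t^\top Dy_t+2y_t^\top W\delta y_t.\tag{9}$$

Regularity is an open condition. After the denominators $\det(W+H_t)$ are cleared, the minors that define it are analytic on the connected set $Z$. It therefore suffices to find one regular run.

Take $W=\kappa W_0$ with $W_0\in\mathcal W_+$, and let $\kappa\to\infty$ with $x_1,\theta_2,\dots,\theta_T$ fixed. The matrices $W\pm H_t$ become nonsingular. By (4), $y_t\to\bar y_t$, where $\bar y_1=x_1$ and $\bar y_t=(\bar y_{t-1}+\theta_t)/2$. These limits can be prescribed arbitrarily.

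If all $\delta x_t=0$, then (7) and (8) give $\delta y_t=O(\kappa^{-2})$, so $\delta p_t\to\bar y_t^\top D\bar y_t$. Choose indices $i_1,\dots,i_r$ whose diagonal entries are linear coordinates on $\mathcal W$, and set $\bar y_t=e_{i_t}$ for $t\le\min(T,r)$. The limiting functionals are independent, so the run is regular for large $\kappa$. ∎

### B. Proof of Lemma 2

*Step 1: the last report detects a change of gains.* Put $y=y_{T-1}$, $\eta=\delta y_{T-1}$ and $\theta=\theta_T$. When $\delta x_T=0$, equations (4), (8) and (9) give $\delta p_T=\ell_\theta(D,\eta)$, where

$$\ell_\theta(D,\eta)=v^\top Dv+2v^\top W(W+H(\theta))^{-1}\big(H(\theta)\eta+DW^{-1}\nabla f(\theta)\big)$$

and $v=\frac12(y+\theta-W^{-1}\nabla f(\theta))$. We claim that there is a nonzero polynomial $\Delta(W,y)$ with the following property:

$(*)$ If $\Delta(W,y)\ne0$ and $\ell_\theta(D,\eta)=0$ for all $\theta$ in a nonempty open set, then $D=0$.

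Let $\mathcal N=\bigcap_\theta\ker H(\theta)$. The component of $\eta$ in $\mathcal N$ does not affect $\ell_\theta$, so we work on $E=\mathcal W\times\mathcal N^\perp$. Choose $\theta_0$ with $H(\theta_0)$ nonsingular, or arbitrarily if $f$ is convex. For $y=-\theta_0$, $W=\kappa W_0$ and $\kappa\to\infty$,

$$\ell_\theta(D,\eta)\to\tfrac14u^\top Du+u^\top H(\theta)\eta,\qquad u=\theta-\theta_0.$$

Suppose that this limit vanishes for all $\theta$. The function $\varphi=\eta^\top\nabla f$ has gradient $H\eta$. Integrating along rays from $\theta_0$ gives $\varphi(\theta_0+u)=\varphi(\theta_0)-\frac18u^\top Du$, and therefore

$$H(\theta_0+u)\,\eta=-\tfrac14Du\quad\text{for all }u.$$

If $H(\theta_0)$ is nonsingular, taking $u=0$ gives $\eta=0$. If $f$ is convex, then $\eta^\top H(\theta_0+u)\eta$ is nonnegative and linear in $u$. It thus vanishes, so $H\eta\equiv0$ and $\eta\in\mathcal N\cap\mathcal N^\perp=\{0\}$. In both cases $D=0$ follows.

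The limiting functionals therefore span the dual of $E$. Choose points $\theta^{(j)}$ at which they form a basis. The functional

$$\tilde\ell_\theta=\det(W)^2\det(W+H(\theta))\,\ell_\theta$$

is polynomial in $(W,y)$ and analytic in $\theta\in\mathbb R^d$. Let $\Delta$ be the determinant of the $\tilde\ell_{\theta^{(j)}}$ on $E$. It is nonzero at $(\kappa W_0,-\theta_0)$ for large $\kappa$. If $\ell_\theta(D,\eta)$ vanishes on an open set, then $\tilde\ell_\theta(D,\eta)$ vanishes everywhere, in particular at each $\theta^{(j)}$. This proves $(*)$.

*Step 2: local coordinates.* Suppose that $\dim J\ge\nu$. Since $T>r$, the map $O_{f,g}$ is an immersion at regular runs. The projection of $J$ to $\zeta'$ thus has discrete, hence finite, fibers. By (F1)–(F3), $J$ contains the graph of a $C^1$ map $\zeta'\mapsto\zeta$ on an open set $U$.

By Lemma 1, we may shrink $U$ so that every $\zeta'$ is regular for $(f',g')$. The identity $O_{f',g'}(\zeta')=O_{f,g}(\zeta)$ then shows that $\zeta'\mapsto\zeta$ is a local diffeomorphism.

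By (4), $y_{T-1}$ is $2^{2-T}x_1$ plus a function of the other entries of $\zeta$. Hence $\Delta(W,y_{T-1})$ is a nonzero analytic function of $\zeta$. Shrinking $U$ again, we may assume that this function has no zeros there, that the image of $U$ lies in one $(W,x)$ chart, and that $U$ is a box in the coordinates $(W',x_1,\dots,x_T)$.

The equations $p_t=p_t'$ for $t\le r$ do not involve $x_T$, and their Jacobian with respect to $W$ is nonsingular. Hence $\partial W/\partial x_T=0$ on $U$. So neither $W$ nor $y_{T-1}$ depends on $x_T$.

*Step 3: the gains agree.* Let $a\in\mathbb R^d$. At any point of $U$, take the tangent vector with $\delta W'=0$, $\delta x_1=a$, and $\delta x_t=0$ for $t\notin\{1,T-1\}$, with $\delta x_{T-1}$ chosen to make $\delta y'_{T-1}=0$. This is possible by (8), because $T-1\ge2$ and $W'-H'_{T-1}$ is nonsingular. The choice does not depend on $x_T$, and neither do the resulting $\delta W$ and $\delta y_{T-1}$.

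By (8) and (9), $\delta p_T'=0$ for every $x_T$ in the box. Thus $\ell_{\theta_T}(\delta W,\delta y_{T-1})=0$ for every such $x_T$. As $x_T$ varies, $\theta_T$ covers an open set, so $(*)$ gives $\delta W=0$.

The equation $\delta p_1=\delta p_1'$ now reads $a^\top(Wx_1-g)=a^\top(W'x_1-g')$. Since $a$ and the point were arbitrary,

$$(W-W')x_1=g-g'\quad\text{on }U.$$

Differentiating this identity along the same tangent vector gives $(W-W')a=0$. Therefore $W=W'$ on $U$, and $g=g'$.

*Step 4: the losses agree.* Now take $\delta W'=0$, so that $\delta W=0$, and $\delta x_t=2^{1-t}a$ for all $t$. By (7) and (8), $\delta y_t=\delta y_t'=2^{1-t}a$. Then (9) gives $a^\top Wy_t=a^\top Wy_t'$ for all $a$, so $y_t=y_t'$ for all $t$.

By (2), $\theta_t=\theta_t'$ and $g_t=g_t'$ for $t\ge2$. Hence $\zeta=\zeta'$, and $\nabla f=\nabla f'$ on the open set covered by $\theta_2$. By analyticity, $\nabla f=\nabla f'$ everywhere. This contradicts the definition of $J$. ∎

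### C. Proof of Theorem 1

Fix the initial model. The map from the $B$ runs to the gains and global models is smooth, between spaces of equal dimension, so it sends null sets to null sets. By Assumption 1, it suffices to prove each claim for Lebesgue-almost every sequence of runs. The exceptional sets below are definable, so Fubini's theorem applies block by block. In particular, all true runs may be assumed regular.

*Proof of part 1.* Call an explanation *right* in a block if its gradient function, incoming gradient and run are the true ones, and *wrong* otherwise. Let $S_0=\Psi\times\mathbb R^d$. Let $S_b$ be the set of pairs (parameter, outgoing gradient) arising from explanations of the first $b$ blocks that are wrong in all of them.

Fix the first $b$ true runs, and suppose that $S_b$ is nonempty. For $\sigma\in S_b$, let $J_\sigma$ be the set of Lemma 2 for block $b+1$. By that lemma and (F2),

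$$\dim\{(\sigma,\zeta,\zeta'):\ \sigma\in S_b,\ (\zeta,\zeta')\in J_\sigma\}\le\dim S_b+\nu-1.$$

By (F2) again, for almost every $\zeta$ the fiber over $\zeta$ has dimension at most $\dim S_b-1$, where a negative dimension means that it is empty. The set $S_{b+1}$ is contained in a definable image of this fiber. So the dimension drops in every block, and $S_{q+d+1}$ is empty. Every explanation is thus right in some block, and so has the true loss.

We may now take $\psi'=\psi$ in every explanation. Repeating the argument with $S_0=\{\psi\}\times\mathbb R^d$ shows that each explanation is right in one of the first $d+1$ blocks. It then enters the next block with the true loss and the true gradient. Lemma 2 with $(f',g')=(f,g)$ shows that, outside a null set of true runs, it is right in that block too. Induction completes the proof.

*Proof of part 2.* When $T\le r$, the map $O_{f,g}$ is a submersion at a regular run $\zeta$. Moreover, $O_{f_{\psi'},g'}(\zeta')$ is jointly analytic in $(\psi',g',\zeta')$. By the implicit function theorem, for all $(\psi',g')$ near $(\psi,g)$ there is a run $\zeta'$ with the same observations. It depends continuously on $(\psi',g')$ and equals $\zeta$ at $(\psi,g)$, so its outgoing gradient is close to the true one. Starting from the true initial model and applying this to the $B$ blocks in turn proves the claim.

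*Proof of part 3.* Let $X\subset\Psi\times Z^B$ be the definable set of parameters and regular runs whose transcript determines the loss. On $X$, a transcript is compatible with finitely many parameters. For each parameter it is compatible with finitely many sequences of regular runs, by the immersion property applied block by block. Hence

$$\dim X\le BT(d+1)<q+B\nu.$$

So $X$ is null, and Fubini's theorem gives the claim. ∎

### D. Proof of Theorem 2

For a convex analytic loss, $\theta\mapsto\theta+W^{-1}\nabla f(\theta)$ is an analytic diffeomorphism of $\mathbb R^d$. By (4), $y_t$ is then a globally defined analytic function of $(y_{t-1},x_t)$.

*Step 1: generic gains.* Almost every $W$ makes $W-A$ nonsingular. We show that almost every $W$ also makes $W-H(\theta)$ nonsingular at every solution of $\nabla f(\theta)=W\theta$.

Fix the support $I$ of $\theta$. A solution is a preimage of $(w_i)_{i\in I}$ under the map $\theta_I\mapsto(\partial_if(\theta)/\theta_i)_{i\in I}$. At a preimage, the Jacobian of this map is $\mathrm{diag}(\theta_I)^{-1}(H-W)_{II}$. By Sard's theorem, for almost every $(w_i)_{i\in I}$ there are countably many preimages, and $(W-H)_{II}$ is nonsingular at each. At each of them, $\det(W-H)$ is a polynomial in the remaining gains with leading coefficient $\det(W-H)_{II}\ne0$, so it is almost everywhere nonzero. If $I$ is empty, then $\theta=0$ and this coefficient is $1$. Fix a $W$ with both properties.

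*Step 2: three rounds separate.* Suppose that $(f,W)$, started from a state $y_0$, and $(f',W')$, started from $y_0'$, give the same three reports for all inputs $x_1,x_2,x_3$. Here all three rounds obey (4). We show that $W=W'$ and $\nabla f=\nabla f'$.

The map $\theta\mapsto W\theta-\nabla f(\theta)$ is an invertible linear map plus a continuous sublinear term, so it is onto by Brouwer's theorem. By (4), some input $x_1$ gives $y_1=0$. Fix it. The report is then zero, so $y_1'=0$ as well.

Choose $\bar\theta$ with $W\bar\theta=\nabla f(\bar\theta)$. The inputs $x_2=x_3=\bar\theta$ give $y_2=y_3=0$, and hence $y_2'=y_3'=0$. By (2), both systems have local model $\bar\theta$ in rounds 2 and 3.

Put $G=(W+H(\bar\theta))^{-1}H(\bar\theta)$ and $R=\mathrm{Id}-2G$, which is nonsingular by Step 1. Define $G'$ and $R'$ in the same way. By (8),

$$\delta y_2=R\,\delta x_2,\qquad \delta y_3=R(\delta x_3+G\,\delta x_2),$$

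and likewise for the primed system. Since $y_3=y_3'=0$, comparing the Hessians of $p_3$ and $p_3'$ in $(x_2,x_3)$ gives

$$R^\top WR=R'^\top W'R',\qquad R^\top WR\,G=R'^\top W'R'\,G'.$$

Therefore $G=G'$, then $R=R'$, and then $W=W'$.

Keep $x_2=\bar\theta$, let $x_3$ be arbitrary, and take $\delta x_2=2R^{-1}a$ and $\delta x_3=a$. By (8), $\delta y_3=\delta y_3'=a$. Since $a$ is arbitrary, (9) gives $y_3=y_3'$. By (2), the two systems have the same local model and gradient in round 3. As $x_3$ ranges over $\mathbb R^d$, so does this local model. Hence $\nabla f=\nabla f'$.

*Step 3: counting.* After the first round of the transcript, the triples $(\psi',W',y')$ with $(\nabla f_{\psi'},W')\ne(\nabla f,W)$ form a definable set of dimension at most $q+2d$. By Step 2, each of them matches the next three reports only on the zero set of a nonzero definable analytic function of the three inputs. That set has dimension at most $3d-1$.

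As in Appendix C, the set of surviving triples, with their states updated, almost surely loses one dimension every three rounds. It is empty after $1+3(q+2d+1)$ rounds. ∎
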